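# Lower Bounds for a Backtracking-Free Step Size Strategy with Prescribed Radii under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the convergence theory for the adaptive step size strategy of Dai, Zhang and Zhou can be extended when the radii that bound the step lengths are fixed in advance. We consider the gradient method with the QR retraction, Barzilai–Borwein or Hessian based guesses, and a first guess that is Hessian based or fills the radius. We construct a single discretized Kohn–Sham energy (one orbital, no exchange-correlation term, a tailor-made basis) on which every constant radius in $(0,0.2]$ produces an attracting cycle of nonstationary points. For radii that tend to zero with consecutive ratios tending to one, we prove that the method cannot have both a dimension-free residual bound $O(n^{-1/2})$ and convergent iterates on all polynomial energies. Monotone Armijo backtracking has both properties. For radii $\vartheta_0(n+1)^{-a}$ with $\vartheta_0\le1$, $a>0$, and energies with $\nu$-Hölder Hessian, the residual bound holds exactly when $1/(2+2\nu)\le a\le 1/2$.

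## 1. Introduction

Eigenvalue computations and Kohn–Sham density functional theory both lead to the problem
$$
\min\{E(U):\ U\in V^N,\ U^TU=I_N\},
$$
where $V$ is a Hilbert space and $E$ depends only on the span of $U$. In a line search method for this problem, each backtracking trial costs one orthogonalization and one energy evaluation.

Dai, Zhang and Zhou [8] proposed a strategy without such trials. It limits the length of the $n$-th step by a radius $\vartheta_n$ and tests the nonmonotone condition of Zhang and Hager [19] on a quadratic model of $E$. If the test fails, it takes the Hessian based step of [7]. They proved that there *exist* radii for which the gradient tends to zero along a subsequence. These radii are defined through the true energy along the search curve, which is the information the strategy is meant to do without. Their experiments use $\vartheta_n\equiv0.2$ with Barzilai–Borwein (BB) guesses [2], and they leave the choice of the radii open.

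The closest result suggests that a small constant should suffice. Burdakov, Dai and Huang [6] showed that the BB method can cycle, and that on a smooth strongly convex function every sufficiently small bound on the step length restores convergence. The attracting cycles found by Li, Jiang and Hong [14] for projectivized BB dynamics on quadratics limit the rate but do not prevent convergence. Diminishing radii are the other natural candidate. For the subgradient method on locally Lipschitz semialgebraic functions, bounded iterates converge under decreasing steps of order $1/n$ [13], whereas sampling noise can prevent convergence when the steps are not square summable [12].

In this paper, we show that neither candidate recovers the guarantees of backtracking. The examples concern the gradient method with the guesses of Definition 2.1, and they hold on open sets of initial points.

* On one Galerkin discretization of a Kohn–Sham energy with $N=1$ and no exchange-correlation term, the method has a nonstationary attracting cycle for **every** constant radius in $(0,0.2]$ (Theorem 4.2). Thus the radii in [8] cannot be replaced by a small constant, even one that depends on the energy.
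* On one polynomial energy, for every small and slowly varying sequence of radii, the iterates stay at distance of order $\vartheta_n$ from a circle of global minimizers. They converge if and only if $\sum\vartheta_n^2<\infty$ (Theorem 3.2). Backtracking with alternating BB guesses converges linearly from the same points.
* If $\vartheta_n\to0$ and $\vartheta_{n+1}/\vartheta_n\to1$, a dimension-free $O(n^{-1/2})$ bound on the smallest gradient is incompatible with convergence of the iterates on all polynomial energies. We also determine which power laws give that bound (Theorem 3.6).

Several ingredients are known. Fitting a polynomial to a prescribed cycle is a standard source of counterexamples, see for instance [9]. Rescaling a homogeneous function by a slowly varying step size to obtain a contracting cycle was used for nonsmooth stochastic subgradient methods in [15], see also [16]. We stabilize our cycle by a form of deadbeat control [11], and the drift along the circle is a discrete geometric phase [4]. The difficulty here is that the energy is twice differentiable and the method sees its curvature. The cycle must survive both BB formulas, the model test and the Hessian based correction at every scale.

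Section 2 fixes the notation and recalls the two strategies. Section 3 contains the basic construction, the lower bounds and a matching upper bound. Section 4 treats the Kohn–Sham model, and Section 5 discusses the scope of the results. The statements on backtracking are proved in Appendix A.

## 2. Preliminary

### 2.1. Setting

Let $V$ be a finite dimensional real Hilbert space and $\mathcal G^N$ the Grassmann manifold of its $N$-dimensional subspaces $[U]$. An *energy* is a $C^2$ function on $\mathcal G^N$, with gradient $\nabla_GE$ and Hessian $\nabla_G^2E$. For $N=1$, it is an even function on the unit sphere, and
$$
\nabla_GE=\nabla E-\langle U,\nabla E\rangle U,\qquad
\nabla_G^2E[D,D]=\nabla^2E[D,D]-\langle U,\nabla E\rangle\|D\|^2. \tag{2.1}
$$

We use the QR retraction $\mathrm{ortho}(U,D,t)$, which for $N=1$ is $(U+tD)/\|U+tD\|$. If $tD=ASB^T$ is a singular value decomposition and $s=\|tD\|$, the geodesic formula of [10] gives, with $\tilde D=A\arctan(S)B^T$,
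$$
[\mathrm{ortho}(U,D,t)]=\exp_{[U]}\tilde D,\qquad \|\tilde D\|\le s,\qquad \|\tilde D-tD\|\le s^3/3. \tag{2.2}
$$
We write $a\asymp b$ if $a/b$ lies between two positive constants.

### 2.2. Step size strategies

Put $G_n=\nabla_GE(U_n)$ and $h_n=\nabla_G^2E(U_n)[G_n,G_n]$. The iteration is $U_{n+1}=\mathrm{ortho}(U_n,-G_n,t_n)$, and it stops if $G_n=0$. Fix arbitrary $\alpha,\eta\in(0,1)$ and $t_{\min}>0$. The reference values of [19] are
$$
\mathcal C_0=E(U_0),\qquad \mathcal C_n=\Big(1-\frac1{q_n}\Big)\mathcal C_{n-1}+\frac{E(U_n)}{q_n},\qquad q_n=\sum_{j=0}^n\alpha^j. \tag{2.3}
$$
Let $t_n^{\rm cap}=\vartheta_n/\|G_n\|$. The Hessian based step is $t_n^H=\min(\|G_n\|^2/h_n,\,t_n^{\rm cap})$ if $h_n>0$, and $t_n^H=t_n^{\rm cap}$ otherwise.

**Adaptive strategy [8].** Given a guess $t_n^{\rm initial}$, let $t=\min(\max(t_n^{\rm initial},t_{\min}),t_n^{\rm cap})$. If
$$
E(U_n)-t\|G_n\|^2+\tfrac12t^2h_n\le \mathcal C_n-\eta t\|G_n\|^2, \tag{2.4}
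$$
take $t_n=t$. Otherwise take $t_n=t_n^H$.

**Backtracking.** Start from $t=\max(t_n^{\rm initial},t_{\min})$, assumed finite. Multiply $t$ by a fixed factor in $(0,1)$ until $E(\mathrm{ortho}(U_n,-G_n,t))\le\mathcal C_n-\eta t\|G_n\|^2$. Here we also allow the monotone case $\alpha=0$.

With $S=U_n-U_{n-1}$ and $Y=G_n-G_{n-1}$, the BB guesses of [8] are
$$
t_n^{\rm BB1}=\frac{\|S\|^2}{|\langle S,Y\rangle|},\qquad t_n^{\rm BB2}=\frac{|\langle S,Y\rangle|}{\|Y\|^2}.
$$
In the adaptive strategy, a zero denominator gives the guess $+\infty$.

**Definition 2.1.** The guesses are *standard* if $t_n^{\rm initial}\in\{t_n^{\rm BB1},t_n^{\rm BB2},t_n^H\}$ for every $n\ge1$, and either $t_0^{\rm initial}=t_0^H$ or $t_0^{\rm initial}\ge t_0^{\rm cap}$.

This covers the three BB rules tested in [8], including the alternating one. It also covers the first guess $1/\|G_0\|$ when $\vartheta_0\le1$. We call a step *capped* if $t_n=t_n^{\rm cap}$.

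**Lemma 2.2.** *Let the guesses be standard. If $h_n\le0$, and either $n=0$ or $t_n^{\rm BB2}\ge t_n^{\rm cap}$, then step $n$ is capped.*

*Proof.* We have $t_n^H=t_n^{\rm cap}$, and $t_n^{\rm BB1}\ge t_n^{\rm BB2}$ by the Cauchy–Schwarz inequality. Both outcomes of (2.4) therefore give $t_n^{\rm cap}$. ∎

We also need a familiar fact about stable cycles. Indices of cycle points are always read modulo $16$.

**Lemma 2.3.** *Let $T$ be $C^1$ near $x_0,\dots,x_{15}$, with $T(x_k)=x_{k+1}$. Suppose $DT(x_{15})\cdots DT(x_0)$ has spectral radius less than one. Then for every $\varepsilon>0$ there are open sets $O_k$ with $x_k\in O_k\subset B(x_k,\varepsilon)$ and a number $\varepsilon'>0$ such that the $\varepsilon'$-neighborhood of $T(O_k)$ lies in $O_{k+1}$. Orbits of $T$ starting in $O_0$ converge to the cycle.*

*Proof.* Write $L_k=DT(x_k)$ and choose $\varrho<1$ with $\varrho^{16}$ larger than the spectral radius. The norms $|v|_k=\sum_{j\ge0}\varrho^{-j}|L_{k+j-1}\cdots L_kv|$ satisfy $|L_kv|_{k+1}\le\varrho|v|_k$. Hence $|T(x)-x_{k+1}|_{k+1}\le\frac{1+\varrho}2|x-x_k|_k$ near $x_k$. Take for $O_k$ balls of a common small radius in these norms. ∎

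## 3. Lower bounds for prescribed radii

### 3.1. A quartic form with a stable cycle

Let $c_0=\cos(\pi/8)$, $a_1=(c_0-0.92)/(1+2c_0)>0$ and $a_0=(1-2a_1)/(2-2c_0)$. The matrix with entries $a_0\cos((j-k)\pi/8)+a_1\delta_{jk}$ is positive definite. It is therefore the Gram matrix of a basis $x_0,\dots,x_{15}$ of $X=\mathbb R^{16}$. The vectors $d_k=x_k-x_{k+1}$ satisfy
$$
|d_k|=1,\qquad\langle d_{k-1},d_k\rangle=0.92,\qquad\langle d_k,x_k\rangle=-\langle d_k,x_{k+1}\rangle=\tfrac12, \tag{3.1}
$$
and $|x_k|^2=a_0+a_1<7$. We regard $X$ as the first factor of $\mathbb R^{80}=X\times X^4$.

Let $b_k=2$ for even $k$ and $b_k=3$ for odd $k$. The gradient norms along the cycle will be proportional to $b_k$. Together with the small turning angle in (3.1), this makes even the short BB guess exceed the cap.

For a quartic form $Q$ and $0\le r\le1/5$, put $g=\nabla Q/|\nabla Q|$, $\mu(x)=\langle g(x),x\rangle$, and
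$$
T_r(x)=\Big(1-\frac{r^2}2\Big)x-\sqrt{\frac{1-r^2/4}{1-r^2\mu(x)^2}}\;\big(g(x)-r^2\mu(x)x\big). \tag{3.2}
$$
Thus $T_0(x)=x-g(x)$ is a normalized gradient step. We show in Section 4 that $T_r$ is a rescaled capped step on a sphere.

**Lemma 3.1.** *Let $p>2$, $\gamma_k=b_k^{4/p}$ and $r_0\in[0,1/5]$. There is a quartic form $Q$ on $\mathbb R^{80}$ such that*
$$
Q(x_k)=\gamma_k/8,\qquad\nabla Q(x_k)=\gamma_kd_k,\qquad\nabla^2Q(x_k)[d_k,d_k]=\tfrac92\gamma_k-18p, \tag{3.3}
$$
*$T_r(x_k)=x_{k+1}$ for all $r\in[0,1/5]$, and $DT_{r_0}(x_{15})\cdots DT_{r_0}(x_0)=0$.*

*Proof.* **Interpolation.** Let $\xi_k$ be the coordinate functions of the basis $x_k$, and put
$$
Q_0(x)=\sum_k\gamma_k\xi_k^3\big(\langle d_k,x\rangle-\tfrac38\xi_k\big)-9p\sum_k\xi_k^2\xi_{k+1}^2 .
$$
The first two identities in (3.3) hold for $Q_0$ because $\langle d_k,x_k\rangle=1/2$. The third follows from
$$
Q_0(x_k+\tau d_k)=\tfrac18\gamma_k(1+\tau)^3(1+5\tau)-9p\tau^2+O(\tau^3).
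$$
For $(x,y)\in X\times X^4$, define
$$
Q(x,y)=Q_0(x)+\sum_k\gamma_k\xi_k(x)^2\Big(\langle F_kx,y\rangle+\tfrac12\langle(I-Z_k)y,y\rangle\Big),
$$
where $F_k:X\to X^4$ is linear with $F_kx_k=0$ and $Z_k$ is symmetric. At $(x_k,0)$, the $k$-th added term vanishes to second order and the others vanish to third order. All of them vanish on $X$. So (3.3) holds for $Q$, and substitution in (3.2) gives $T_r(x_k)=x_{k+1}$.

**Linearization.** Put $\kappa=r^2/(1-r^2/4)$ and $m_k=x_k-d_k/2$, so that $m_k\perp d_k$ and $\kappa|m_k|^2<1$. At $x_k$ we have
$$
Dg=\gamma_k^{-1}(I-d_kd_k^T)\nabla^2Q,\qquad D\mu=d_k^T+m_k^TDg .
$$
Differentiating (3.2) gives $DT_r=I-Dg+\kappa m_kD\mu$, that is,
$$
DT_r(x_k)=I+\kappa m_kd_k^T-\gamma_k^{-1}B_k\nabla^2Q(x_k),\qquad B_k=I-d_kd_k^T-\kappa m_km_k^T. \tag{3.4}
$$
Now let $r=r_0$, and let $A_k$ be the operator (3.4) for $Q_0$ on $X$. The linearization for $Q$ is
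$$
(v,y)\mapsto\big(A_kv-B_kF_k^Ty,\ -F_kv+Z_ky\big). \tag{3.5}
$$

Let $\Pi_k$ be the orthogonal projection of $X$ onto $x_k^\perp$. We need two facts.

First, $v\mapsto(\Pi_1v,\Pi_2A_1v)$ is injective. Indeed, Euler's identity $\nabla^2Q_0(x_1)x_1=3\gamma_1d_1$ gives $A_1x_1=x_1+\frac\kappa4(x_1+x_2)$, which is not parallel to $x_2$.

Second, $(y_3,y_4)\mapsto A_5B_4\Pi_4y_3+B_5\Pi_5y_4$ maps onto $X$. On $X$, the operator $B_k$ has kernel $\mathbb Rd_k$ and range $d_k^\perp$. Since $d_k\notin x_k^\perp$, the range of $B_k\Pi_k$ is also $d_k^\perp$. Finally, $d_5^TA_5=d_5^T$ does not vanish on $d_4^\perp$.

Consequently there is a linear map $R:X^2\to X^2$ such that $(y_3,y_4)=R(-\Pi_1v,-\Pi_2A_1v)$ satisfies
$$
A_5B_4\Pi_4y_3+B_5\Pi_5y_4=A_5A_4A_3A_2A_1v\qquad\text{for all }v\in X. \tag{3.6}
$$

**Stabilization.** We use $y$ to record the error and then cancel it. Let $\iota_j$ be the inclusion of the $j$-th factor of $X^4$, and choose
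$$
F_1=\iota_1\Pi_1,\quad F_2=\iota_2\Pi_2,\quad F_4=\iota_3\Pi_4,\quad F_5=\iota_4\Pi_5,\quad Z_2=Z_4=I,\quad Z_3=\begin{pmatrix}0&R^T\\R&0\end{pmatrix}.
$$
All other $F_k$ and $Z_k$ are zero. Apply (3.5) for $k=0,1,2,\dots$ to an arbitrary vector.

After $k=0$ the vector has the form $(v,0)$. After $k=2$ it is $(A_2A_1v;\,-\Pi_1v,-\Pi_2A_1v,0,0)$. After $k=3$ it is $(A_3A_2A_1v;\,0,0,y_3,y_4)$. The step $k=4$ leaves $y_4$ unchanged, so by (3.6) the $X$-component vanishes after $k=5$. After $k=6$ the whole vector vanishes. ∎

### 3.2. An energy with a circle of minimizers

Fix $p>2$ and take $Q$ from Lemma 3.1 with $r_0=0$. Define on $\mathbb R^{80}$
$$
P=Q^2+\Big(\sum_{j<k}\xi_j^2\xi_k^2+|y|^4\Big)^2,\qquad f=P^{p/8}.
$$
The second summand vanishes only on the lines $\mathbb Rx_k$, where $Q>0$ away from the origin. Hence $P$ is a positive definite form of degree $8$. That summand vanishes to fourth order at $x_k$, so $f$ and $Q^{p/4}$ agree there up to second derivatives.

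From now on $x$ denotes a point of $\mathbb R^{80}$. The map $T(x)=x-\nabla f(x)/|\nabla f(x)|$ has the same values and derivatives at the $x_k$ as $T_0$, so Lemma 2.3 applies to it. With $\lambda=\frac p4\,8^{1-p/4}$, we obtain from (3.3)
$$
\nabla f(x_k)=\lambda b_kd_k,\qquad\nabla^2f(x_k)[d_k,d_k]<0. \tag{3.7}
$$
Indeed, the second quantity is a positive multiple of $(2p-\frac72)\gamma_k-18p$, and $\gamma_k<9$.

The skew matrix $\sum_k(x_{k+1}x_k^T-x_kx_{k+1}^T)$ is nonzero because the $x_k$ are independent. In a suitable orthonormal basis $e_1,e_1',\dots,e_{40},e_{40}'$, it equals $\sum_j\omega_j(e_j'e_j^T-e_je_j'^T)$ with $\omega_j\ge0$. We identify $\mathbb R^{80}$ with $\mathbb C^{40}$ by $ie_j=e_j'$, keeping the real inner product. Then
$$
\mathcal A:=\sum_k\langle ix_k,x_{k+1}\rangle=\sum_j\omega_j>0. \tag{3.8}
$$

Let $N=1$, $V=\mathbb C\times\mathbb C^{40}\cong\mathbb R^{82}$, and
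$$
E_p(w,z)=\big(P(\bar wz)+|z|^{10}\big)^{p/8}.
$$
This function is invariant under $U\mapsto e^{i\varphi}U$, and in particular it is even. On the unit sphere $E_p\asymp|z|^p$, so its global minimizers form the circle $\Gamma=\{z=0\}$. Near the sphere, its derivatives of order $j$ are $O(|z|^{p-j})$ for $z\ne0$. Hence $E_p$ is $C^2$, and its Hessian is $\nu$-Hölder continuous if $p=2+\nu\le3$. The energy $E_8$ is a polynomial of degree $16$.

**Theorem 3.2.** *For every $p>2$ there is $\delta>0$ with the following property. Suppose that*
$$
\vartheta_n\le\delta,\qquad|\vartheta_n/\vartheta_{n+1}-1|\le\delta\qquad\text{for all }n. \tag{3.9}
$$
*Then there is a nonempty open set of initial points from which the adaptive strategy with standard guesses, applied to $E_p$, satisfies:*

*(a) $\operatorname{dist}([U_n],\Gamma)\asymp\vartheta_n$ and $\|G_n\|\asymp\vartheta_n^{p-1}$.*

*(b) $[U_n]$ converges if and only if $\sum\vartheta_n^2<\infty$. If $\vartheta_n\to0$ and $\sum\vartheta_n^2=\infty$, every point of $\Gamma$ is an accumulation point.*

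*Proof.* **Rescaling.** Write $U=e^{i\varphi}(w,\vartheta x)$ with $w=\sqrt{1-\vartheta^2|x|^2}$, where $\vartheta$ is small and $x$ lies in a fixed compact set not containing $0$. We have $E_p(w,\vartheta x)=\vartheta^p\Phi(w,x,\vartheta^2)$ with
$$
\Phi=(P(\bar wx)+\vartheta^2|x|^{10})^{p/8}.
$$
The function $\Phi$ is smooth near $w=1$, $\vartheta=0$, and $\Phi(1,x,0)=f(x)$. By (2.1), $G=\nabla_GE_p(U)=\vartheta^{p-1}e^{i\varphi}(G^w,G^z)$ satisfies
$$
\begin{aligned}
&G^z=\nabla f(x)+O(\vartheta^2),\qquad G^w=O(\vartheta),\qquad\operatorname{Im}G^w=-\vartheta\langle\nabla f(x),ix\rangle+O(\vartheta^3),\\
&\nabla_G^2E_p(U)[G,G]=\vartheta^{3p-4}\big(\nabla^2f(x)[\nabla f(x),\nabla f(x)]+O(\vartheta)\big).
\end{aligned}\tag{3.10}
$$
The formula for $\operatorname{Im}G^w$ comes from $\langle G,iU\rangle=0$, which expresses the invariance of $E_p$.

Write $U_n=e^{i\varphi_n}(w_n,\vartheta_n\hat x_n)$ in this way. A capped step is $U_{n+1}=(U_n-\vartheta_nG_n/\|G_n\|)/\sqrt{1+\vartheta_n^2}$. The first component of $e^{-i\varphi_n}U_{n+1}$ is $1+O(\vartheta_n^2)$, and we define $\varphi_{n+1}-\varphi_n$ as its argument. Then (3.10) gives
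$$
\hat x_{n+1}=\frac{\vartheta_n}{\vartheta_{n+1}}\big(T(\hat x_n)+O(\vartheta_n^2)\big),\qquad
\varphi_{n+1}-\varphi_n=\vartheta_n^2\frac{\langle\nabla f(\hat x_n),i\hat x_n\rangle}{|\nabla f(\hat x_n)|}+O(\vartheta_n^4). \tag{3.11}
$$

**All steps are capped.** Choose a small $\varepsilon$, then $O_k$ and $\varepsilon'$ from Lemma 2.3, and finally a small $\delta$. The implied constants below do not depend on these choices. The initial points with $\hat x_0\in O_0$ form an open set.

Suppose that $\hat x_j\in O_j$ for $j\le n$ and that the steps before $n$ are capped. By (3.7) and (3.10), $h_n<0$. If $n\ge1$, then
$$
\begin{aligned}
S&=\vartheta_ne^{i\varphi_n}\big((0,-d_{n-1})+O(\varepsilon+\delta)\big),\\
Y&=\lambda\vartheta_n^{p-1}e^{i\varphi_n}\big((0,b_nd_n-b_{n-1}d_{n-1})+O(\varepsilon+\delta)\big).
\end{aligned}\tag{3.12}
$$
By (3.1), it follows that
$$
\frac{t_n^{\rm BB2}}{t_n^{\rm cap}}=\frac{b_n|0.92\,b_n-b_{n-1}|}{1.96}+O(\varepsilon+\delta)>1, \tag{3.13}
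$$
since the numerator is $2.28$ or $2.32$. By Lemma 2.2, step $n$ is capped. Then (3.11) gives $\hat x_{n+1}=T(\hat x_n)+O(\delta)\in O_{n+1}$. This completes the induction and proves (a).

**The drift.** We have $\langle d_k,ix_k\rangle=-\langle ix_k,x_{k+1}\rangle$. Summing (3.11) over one period and using (3.8) and (3.9), we get
$$
\varphi_{n+16}-\varphi_n=-\vartheta_n^2\big(\mathcal A+O(\varepsilon+\delta)\big)\le-\tfrac12\mathcal A\vartheta_n^2 .
$$
If $\sum\vartheta_n^2<\infty$, then $\varphi_n$ converges by (3.11), and so does $U_n$. If $\vartheta_n\to0$ and $\sum\vartheta_n^2=\infty$, then $\varphi_n\to-\infty$ with increments tending to zero, so the iterates accumulate at every point of $\Gamma$. If $\vartheta_n\not\to0$, the distances $\arctan\vartheta_n$ between consecutive iterates do not tend to zero. This proves (b). ∎

In particular, nonsummable radii satisfying (3.9) never give linear convergence from these initial points. For small $\delta$, backtracking with alternating BB guesses does converge linearly from them (Proposition A.2). Summable radii already fail on linear eigenvalue problems (Proposition 3.5).

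Condition (3.9) restricts the first radii as well. This restriction can be removed if the energy may depend on the sequence.

**Corollary 3.3.** *Let $p>2$, $\ell=\lceil p/2\rceil+1$, $\vartheta_n\to0$ and $\vartheta_{n+1}/\vartheta_n\to1$. There are an even polynomial $\psi$ and a nonempty open set of initial points such that, for $E=E_p+|z|^{2\ell}\psi$ and standard guesses, no $G_n$ vanishes, (a) holds for all large $n$, and (b) holds.*

*Proof.* Fix $\sigma\in(0,1/2)$ so small that an additional error $O(\sigma)$ in (3.12) preserves (3.13). The point $x^*=x_0+(1-\sigma)d_{15}$ lies on none of the lines $\mathbb Rx_k$. Choose $\varepsilon$ in the preceding proof so small that $x^*$ is outside the cones generated by the closed balls $\bar B(x_k,\varepsilon)$. Let
$$
\mathcal K=\{e^{i\varphi}(w,\vartheta x):\ \varphi\in\mathbb R,\ 0\le\vartheta\le\delta,\ |x-x_k|\le\varepsilon\text{ for some }k\},
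$$
where $w>0$ is always determined by normalization. This set is compact and contains $\Gamma$.

Suppose $\psi$ and its first two derivatives are bounded by $1$ on $\mathcal K$. On $\mathcal K$, the added term then changes the gradient by $O(\vartheta^{p+1})$, the derivative along $iU$ by $O(\vartheta^{p+2})$, and the Hessian by $O(\vartheta^p)$. So (3.10) holds there, uniformly in $\psi$. Fix $\delta$ small enough for the preceding proof with these constants, and small compared with $\sigma$.

It remains to steer the iteration into the cycle. Choose $m\ge2$ such that (3.9) holds for $n\ge m-1$. Put $\bar U_m=(w,\vartheta_mx_0)$ and $\bar U_{m-1}=(w,\vartheta_mx^*)\notin\mathcal K$. Let $s_j$ denote the tangent of the angle between $\bar U_j$ and $\bar U_{j+1}$. Then
$$
s_{m-1}=\vartheta_m(1-\sigma+O(\delta))<\vartheta_{m-1}.
$$
Choose further distinct points $\bar U_0,\dots,\bar U_{m-2}\notin\mathcal K$ so close to $\bar U_{m-1}$ that $s_j<\vartheta_j/2$ for $j\le m-2$.

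With a smooth even $\psi$ supported off $\mathcal K$, we may prescribe the value, gradient and Hessian of $E$ at $\bar U_0,\dots,\bar U_{m-1}$. We require the following.

1. The vector $-G_j\ne0$ points toward $\bar U_{j+1}$, and $h_j=\|G_j\|^3/s_j$. Thus the step $t_j^H$ ends at $\bar U_{j+1}$.
2. $\|G_0\|<s_0/t_{\min}$ and $\|G_{m-1}\|=\lambda b_{15}\vartheta_m^{p-1}$.
3. $E(\bar U_j)-\mathcal C_j>\vartheta_j\|G_j\|$ for $1\le j<m$. This can be arranged successively by (2.3), since $q_j>1$.

For $1\le j<m$, the test (2.4) fails for every $t\le t_j^{\rm cap}$, so $t_j=t_j^H$. For $j=0$ we have $t_{\min}<t_0^H<t_0^{\rm cap}/2$. Hence the cap fails the test, and both kinds of first guess lead to $t_0=t_0^H$. At step $m$, (3.12) holds with cycle index $0$ and error $O(\sigma+\delta)$, so $t_m^{\rm BB2}>t_m^{\rm cap}$.

These finitely many strict inequalities, and the condition $\hat x_m\in O_0$, persist under small changes of $U_0$ and $C^2$-small changes of $\psi$. By the Weierstrass theorem we may therefore take $\psi$ to be an even polynomial, still with the required bound on $\mathcal K$. From step $m$ on, the proof of Theorem 3.2 applies. ∎

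### 3.3. Residual bounds and convergence of the iterates

Fix $\nu\in(0,1]$. Let $\mathcal F_\nu(L)$ be the class of energies, for all $N$ and $V$, such that $\max E-\min E\le L$, $\|\nabla_G^2E\|\le L$, and
$$
\big|E(\exp_{[U]}D)-E(U)-\langle\nabla_GE(U),D\rangle-\tfrac12\nabla_G^2E(U)[D,D]\big|\le L\|D\|^{2+\nu}
$$
for all $U$ and tangent $D$. Every energy with $\nu$-Hölder Hessian belongs to $\mathcal F_\nu(L)$ for some $L$. A standard descent argument gives the following upper bound.

**Proposition 3.4.** *Let $E\in\mathcal F_\nu(L)$, and let $\underline\vartheta\le\vartheta_j\le\overline\vartheta\le1$ for $m\le j<n$. For arbitrary guesses, the adaptive strategy satisfies*
$$
\min_{m\le j<n}\|G_j\|\le C\max\Big\{\overline\vartheta^{\,1+\nu},\ \frac1{\sqrt{n-m}},\ \frac1{(n-m)\underline\vartheta}\Big\},
$$
*where $C$ depends only on $L,\alpha,\eta$ and $t_{\min}$.*

*Proof.* The geodesic step $-G/L$ lowers $E$ by at least $\|G\|^2/(2L)$, so $\|G\|\le\sqrt2L$ everywhere. By (2.2), for $s=t\|G_j\|\le1$,
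$$
\big|E(\mathrm{ortho}(U_j,-G_j,t))-E(U_j)+t\|G_j\|^2-\tfrac12t^2h_j\big|\le Ls^{2+\nu}+\tfrac{\sqrt2}3Ls^3+\tfrac13Ls^4\le2Ls^{2+\nu}. \tag{3.14}
$$

Let $\epsilon$ be the minimum to be estimated. Put $\beta=\min(\eta,1/2)$, $s_j=t_j\|G_j\|$ and $M_j=\max(\mathcal C_j,E(U_j))$. For either outcome of (2.4), the model value at $t_j$ is at most $M_j-\beta s_j\|G_j\|$.

We may assume $\epsilon\ge4L\overline\vartheta^{\,1+\nu}/\beta$. Then (3.14) gives $E(U_{j+1})\le M_j-\beta s_j\epsilon/2$, and (2.3) gives
$$
M_{j+1}\le M_j-(1-\alpha)\beta s_j\epsilon/2 .
$$
Moreover, $s_j\ge\min(\underline\vartheta,\tau\epsilon)$ with $\tau=\min(t_{\min},1/L)$. Since $\min E\le M_j\le\max E$, summation yields
$$
(n-m)\,\epsilon\min(\underline\vartheta,\tau\epsilon)\le\frac{2L}{(1-\alpha)\beta}.\qquad∎
$$

A constant radius $\vartheta\le1$ thus gives $\liminf\|G_n\|=O(\vartheta^{1+\nu})$. By Theorem 3.2, the single energy $E_{2+\nu}$ attains this order for all small $\vartheta$. The last term in Proposition 3.4 is needed as well.

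**Proposition 3.5.** *For every $\Sigma>0$ there are a quadratic energy in $\mathcal F_\nu(2)$ and an initial point such that $\|G_n\|\ge1/(8\Sigma+2)$ whenever $\sum_{j<n}\vartheta_j\le\Sigma$.*

*Proof.* Let $N=\lceil16\Sigma^2\rceil$ and $V=\mathbb R^{2N}$. Let $A$ be the projection onto the first $N$ coordinates, and put $E(U)=\operatorname{tr}(U^TAU)/N$.

Along a geodesic whose velocity $D$ has singular values $s_i$, the energy is the mean of $N$ sinusoids with frequencies $2s_i$ and values in $[0,1]$. Its second and third derivatives are thus bounded by $2\|D\|^2/N$ and $4\|D\|^3$. Hence $E\in\mathcal F_\nu(2)$, and $\|\nabla_GE\|$ is $(2/N)$-Lipschitz.

At $U_0=2^{-1/2}(I_N,I_N)^T$ we have $\|G_0\|=N^{-1/2}$. By (2.2),
$$
\|G_n\|\ge N^{-1/2}-2\Sigma/N\ge\tfrac12N^{-1/2}\ge1/(8\Sigma+2).\qquad∎
$$

Consider the following two guarantees. Monotone backtracking has both (Proposition A.1).

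**(R)** For every $L$ there is $C$ such that $\min_{j<n}\|G_j\|\le Cn^{-1/2}$ for all $E\in\mathcal F_\nu(L)$, all $U_0$ and all $n\ge1$.

**(I)** The sequence $[U_n]$ converges for every polynomial energy and every $U_0$.

**Theorem 3.6.** *Consider the adaptive strategy with standard guesses and a fixed sequence of radii.*

*(i) If $\vartheta_n\to0$ and $\vartheta_{n+1}/\vartheta_n\to1$, then (R) and (I) cannot both hold.*

*(ii) If $\vartheta_n=\vartheta_0(n+1)^{-a}$ with $0<\vartheta_0\le1$ and $a>0$, then (R) holds if and only if $\frac1{2+2\nu}\le a\le\frac12$.*

*Proof.* By Proposition 3.5, (R) implies $\sum_{j<n}\vartheta_j\ge c\sqrt n$ for some $c>0$ and all large $n$. The partial sums of a square summable sequence are $o(\sqrt n)$, so $\sum\vartheta_n^2=\infty$. Corollary 3.3 with $p=8$ then gives a polynomial energy that violates (I). This proves (i), and it shows that $a\le1/2$ is necessary in (ii).

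Corollary 3.3 with $p=2+\nu$ gives a trajectory with $\|G_n\|\asymp(n+1)^{-a(1+\nu)}$. Hence $a\ge1/(2+2\nu)$ is necessary too. Sufficiency follows from Proposition 3.4 with $m=\lfloor n/2\rfloor$. ∎

## 4. Applications to electronic structure calculations

### 4.1. Kohn–Sham model

For one orbital and without the exchange-correlation term, the Kohn–Sham energy of [8] is
$$
E_{\rm KS}(u)=\frac12\int_{\mathbb R^3}|\nabla u|^2+\int_{\mathbb R^3}V_{ext}u^2+\frac12\iint\frac{u(\mathbf r)^2u(\mathbf r')^2}{|\mathbf r-\mathbf r'|}\,d\mathbf r\,d\mathbf r'.
$$
We restrict it to a finite dimensional space $V\subset H^1(\mathbb R^3)$ with the $L^2$ inner product. The next lemma rests on the classical representation of $|c|^4$ as a sum of fourth powers of linear forms, see [17].

**Lemma 4.1.** *For every quartic form $F$ on $\mathbb R^d$, there are $V_{ext}\in C_c^\infty(\mathbb R^3)$ and a linear $L^2$-isometry $c\mapsto u_c$ from $\mathbb R^d$ into $C_c^\infty(\mathbb R^3)$ such that $E_{\rm KS}(u_c)-F(c)$ is constant on $|c|=1$.*

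*Proof.* By Tchakaloff's theorem [3], the uniform probability measure on the unit sphere has a finite cubature rule, with nodes $\zeta_s$ and weights $\pi_s>0$, that is exact up to degree $8$. Put $l_s(c)=\sqrt{d\,\pi_s}\,\langle\zeta_s,c\rangle$. Exactness and rotation invariance give
$$
\sum_sl_s^2=|c|^2,\qquad\sum_s\beta_sl_s^4=|c|^4\quad\text{with some }\beta_s>0 .
$$

The $l_s^4$ span all quartic forms. Indeed, suppose a linear functional $\mathcal L$ annihilates them. Then the quartic $\zeta\mapsto\mathcal L(\langle\zeta,\cdot\rangle^4)$ vanishes at the nodes, so its square has integral zero. Thus $\mathcal L$ annihilates all fourth powers, and $\mathcal L=0$.

Choose points $\mathbf R_s\in\mathbb R^3$ with mutual distances at least $3$. Let $\chi$ be a smooth radial function supported in the unit ball with $\|\chi\|_{L^2}=1$. For $0<\sigma_s\le1$, put
$$
\chi_s=\sigma_s^{-3/2}\chi\big((\cdot-\mathbf R_s)/\sigma_s\big),\qquad u_c=\sum_sl_s(c)\chi_s .
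$$
This is an isometry. Choose $V_{ext}$ equal to $-\frac12\|\nabla\chi_s\|_{L^2}^2$ on the support of $\chi_s$. Then the first two terms of $E_{\rm KS}(u_c)$ cancel. By Newton's theorem on radial charges,
$$
E_{\rm KS}(u_c)=\sum_s\frac{J}{\sigma_s}l_s^4+F_0,\qquad F_0=\sum_{s<s'}\frac{l_s^2l_{s'}^2}{|\mathbf R_s-\mathbf R_{s'}|},
$$
where $J>0$ is the Hartree energy of $\chi$. Write $F-F_0=\sum_sf_sl_s^4$, and define $\sigma_s$ by $J/\sigma_s=\Lambda\beta_s+f_s$ with $\Lambda$ large. Then $E_{\rm KS}(u_c)=F(c)+\Lambda|c|^4$. ∎

### 4.2. Constant radii

**Theorem 4.2.** *There are $V_{ext}\in C_c^\infty(\mathbb R^3)$ and a finite dimensional space $V\subset C_c^\infty(\mathbb R^3)$ with the following property. For every $\vartheta\in(0,1/5]$, there is a nonempty open set of initial points from which the adaptive strategy for $E_{\rm KS}$, with $\vartheta_n\equiv\vartheta$ and standard guesses, converges to a cycle of period $16$, and*
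$$
\liminf_{n\to\infty}\|\nabla_GE_{\rm KS}(U_n)\|\ge\vartheta^3 .
$$

*Proof.* **One form for all radii.** Apply Lemma 3.1 with $p=4$, so that $\gamma_k=b_k$. For the form associated with $r_0$, the product $DT_r(x_{15})\cdots DT_r(x_0)$ has norm less than one for $r$ near $r_0$. By compactness, finitely many such forms $Q_1,\dots,Q_M$ serve all $r\in[0,1/5]$. On $(\mathbb R^{80})^M$, put
$$
F(x^1,\dots,x^M)=\sum_jQ_j(x^j)+\frac17\sum_{i<j}|x^i|^2|x^j|^2 .
$$
Place the points $x_k$ in the $j$-th factor, and define $T_r$ using $F$. Then (3.3) and (3.4) still hold, and the linearization is block diagonal. Its $j$-th block is that of $Q_j$. Each other block is the identity times $1-2|x_k|^2/(7\gamma_k)\in(0,1)$. Hence, for every $r\in[0,1/5]$, one of these $M$ cycles satisfies the hypotheses of Lemma 2.3 for $T_r$.

By Lemma 4.1, it suffices to treat $E(w,z)=F(z)$ on the unit sphere of $\mathbb R\times(\mathbb R^{80})^M$.

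**The capped step.** Write $\vartheta=\tan\theta$ and $r=2\sin(\theta/2)\le1/5$. Put $e=r^2/4\le0.01$, so that $\cos\theta=1-2e$ and $\sin\theta=r\sqrt{1-e}$. At $U=(w,rx)$ with $w>0$, we have
$$
\nabla_GE(U)=r^3|\nabla F(x)|\,v,\qquad v=(0,g(x))-r\mu(x)U,\qquad|v|^2=1-r^2\mu(x)^2 .
$$
The capped step leads to $\cos\theta\,U-\sin\theta\,v/|v|$. For $x$ near $x_k$, its first component is positive and its second is $rT_r(x)$. So the capped iteration has an attracting cycle $\bar U_k=(w,rx_k)$. These points exist because $r^2|x_k|^2<1$, and they share the same $w$.

**The strategy takes this step.** At $\bar U_k$ the gradient is $b_kr^3v_k$, where $v_k=(0,d_k)-\frac r2\bar U_k$. By (2.1), (3.3) and Euler's identity,
$$
\nabla_G^2E(\bar U_k)[v_k,v_k]\le r^2\big(\tfrac92b_k-72-3r^2b_k+\tfrac38r^4b_k\big)<0 .
$$
Next, $S=-r(0,d_{k-1})$ and $Y=r^3(b_kv_k-b_{k-1}v_{k-1})$. From (3.1) we obtain
$$
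\begin{gathered}
|v_k|^2=\langle(0,d_k),v_k\rangle=1-e,\qquad\langle(0,d_{k-1}),v_k\rangle=0.92+e,\\
\langle v_{k-1},v_k\rangle=(0.92+e)(1-2e).
\end{gathered}
$$
Since $t^{\rm cap}=1/((1-2e)b_kr^2)$, it follows that
$$
\frac{t^{\rm BB2}}{t^{\rm cap}}=\frac{(1-2e)\,b_k\,|b_k(0.92+e)-b_{k-1}(1-e)|}{1.96-2.92e+24e^2}.
$$
The denominator is positive and at most $1.96$. The numerator is either $3(1-2e)(0.76+5e)$ or $2(1-2e)(1.16-5e)$, and both exceed $2.17$.

The inequalities in Lemma 2.2 thus hold strictly on the cycle, and hence near it. By Lemma 2.3 and induction, every trajectory that starts near $\bar U_0$ takes only capped steps and converges to the cycle. On the cycle,
$$
\|\nabla_GE\|\ge2r^3\sqrt{1-e}\ge\frac{r^3(1-e)^{3/2}}{(1-2e)^3}=\vartheta^3.\qquad∎
$$

**Remark 4.3.** Multiplying the energy by a positive constant changes neither the capped iteration nor the inequalities in Lemma 2.2. Hence, for given radii, a fixed numerical first guess is also covered in Theorems 3.2 and 4.2. It suffices to multiply $E_p$ or $F$ by a constant so large that $t_0^{\rm cap}$ falls below that guess.

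## 5. Concluding remarks

We have shown that, for the gradient method with standard guesses, the radii in the convergence theorem of [8] cannot be replaced by any constant up to the value $0.2$ used there, even on one fixed energy of Kohn–Sham type. Vanishing radii with consecutive ratios tending to one must give up either the residual bound (R) or the convergence property (I). These results are consistent with the theorem of [8], whose radii depend on the trajectory.

The examples describe a worst case. The energies $E_p$ have degenerate minimizers, and the Galerkin space in Section 4 is built for the purpose. We do not claim that such cycles occur for usual plane wave or real space discretizations. Radii with persistent jumps are not covered, and we do not know whether square summability suffices for (I). The lower bounds also leave room for radii that react to the history of the iteration, as the step sizes of the line-search-free method in [18] do.

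## Appendix A. Guarantees of backtracking

The first proposition is essentially known: see [5] for (R) and [1] for (I). We include the short argument for our setting.

**Proposition A.1.** *Backtracking with $\alpha=0$ and arbitrary finite guesses satisfies (R) and (I).*

*Proof.* By (3.14) and $\|G_n\|\le\sqrt2L$, every $t\le2(1-\eta)/(5L)$ is accepted. Hence $t_n$ is bounded below uniformly on $\mathcal F_\nu(L)$, and summing the Armijo inequalities gives (R).

For (I), the Armijo inequality and (2.2) give
$$
E(U_n)-E(U_{n+1})\ge\eta\|G_n\|\operatorname{dist}([U_n],[U_{n+1}]).
$$
Let $E_*=\lim E(U_n)$. On the compact analytic manifold $\mathcal G^N$, the Łojasiewicz inequality gives $\theta\in(0,1)$ and $c>0$ with $\|G_n\|\ge c(E(U_n)-E_*)^\theta$ for large $n$. By concavity, $\operatorname{dist}([U_n],[U_{n+1}])$ is then bounded by a constant times the decrease of $(E(U_n)-E_*)^{1-\theta}$. So the trajectory has finite length. ∎

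**Proposition A.2.** *Apply backtracking to $E_p$ with $\alpha\in[0,1)$ and finite guesses, where $t_n^{\rm initial}=t_n^{\rm BB1}$ for odd $n$. If $U_0$ is close enough to $\Gamma$, then the iteration either stops on $\Gamma$ or converges R-linearly to a point of $\Gamma$.*

*Proof.* Backtracking ensures $E_p(U_n)\le\mathcal C_n\le\mathcal C_{n-1}$. Fix an odd $n$ and put $R=\mathcal C_{n-1}^{1/p}$, which is small. All iterates from $U_{n-1}$ on lie within distance $O(R)$ of $\Gamma$. In such a neighborhood, the first and second derivatives of $E_p$ are $O(R^{p-1})$ and $O(R^{p-2})$.

It follows that $\|Y\|\le CR^{p-2}\|S\|$: use the first bound if $\|S\|\ge R$, and the second otherwise. Hence $t_n^{\rm BB1}\ge\|S\|/\|Y\|\ge cR^{2-p}$. By Taylor's formula and the same bounds, every $t\le c'R^{2-p}$ is accepted. Therefore $t_n\ge c''R^{2-p}$.

If $E_p(U_n)\le R^p/2$, then (2.3) gives $\mathcal C_{n+1}\le\mathcal C_n\le\frac{1+\alpha}2\mathcal C_{n-1}$. Otherwise $|z_n|\asymp R$. Since $\nabla f\ne0$ on the unit sphere, (3.10) with $|x|=1$ gives $\|G_n\|\asymp R^{p-1}$. Then
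$$
\mathcal C_n-\mathcal C_{n+1}\ge(1-\alpha)\eta t_n\|G_n\|^2\ge c'''\mathcal C_{n-1}.
$$
In both cases the reference value decreases by a fixed factor in two steps. Hence $\mathcal C_n$ and $|z_n|$ decay geometrically.

Finally, let $s_j=t_j\|G_j\|$. By (3.10), the $z$-component of $G_j$ has norm at least $\|G_j\|/2$. Thus
$$
|z_{j+1}|\ge\frac{s_j/2-|z_j|}{\sqrt{1+s_j^2}},
$$
which forces $s_j\le C(|z_j|+|z_{j+1}|)$. So the step lengths decay geometrically as well. ∎
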